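# Elastic-Horizon Search for Competitive Planning Time in Integer-Weighted Graphs with Expensive-to-Evaluate Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

When the edges of a roadmap are expensive to evaluate, a shortest-path planner spends its time on two things: evaluating edges and repeatedly searching the graph. Lazy planners trade one for the other through a hand-tuned lookahead, and their optimality guarantees count evaluations alone. We give a deterministic planner, Elastic-Horizon Search (EHS), whose *total planning time* is competitive, instance by instance, with that of every correct algorithm. The competitor may search from either end, evaluate edges in any order, use randomness, be tailored to the instance, and compute for free.

Suppose that a directed multigraph is explored through linked adjacency lists, that costs and vertex indices are $L$-bit integers, and that the optimal cost is not tied. Let $\ell$ be the largest number of edges that a lazy shortest path can require. If the competitor reads $X$ list entries and spends time $C$ on evaluations, then EHS finishes in time $O(\ell(C+LX))$, counting priority-queue operations at unit cost. No algorithm achieves a ratio of $o(\ell)$, so this determines the best competitive ratio for total planning time up to the factor $L$. If the graph is given explicitly and has $m$ edges, a second implementation spends $O(\ell C)$ on evaluations and only $m^{1+o(1)}L\log(C+2)$ on everything else. Both return an exactly optimal path while recomputing the exact lazy shortest path only rarely.

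## 1 Introduction

Sampling-based motion planners reduce planning to a shortest-path query on a roadmap. The length of a roadmap edge is cheap to bound from below, but learning whether the robot can traverse it requires a collision check. Lazy algorithms therefore search with the lower bounds and evaluate an edge only when it appears to matter.

Laziness has its own cost, because each failed evaluation can invalidate much of the search tree. Mandalika, Salzman and Srinivasa (2018) argued that the right objective is the total planning time, the sum of edge evaluations and graph operations. Their algorithm LRA\* interpolates between LWA\* (Cohen, Phillips and Likhachev 2014) and LazySP (Dellin and Srinivasa 2016) through a lookahead $\alpha$. They proved that $\alpha=\infty$ minimizes evaluations among algorithms that grow a shortest-path tree from the source. They also found experimentally that intermediate values are faster, and left the choice of lookahead open.

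Behind that choice lies a broader question: how close can one planner come to the total planning time of the *best algorithm for the given instance*? Tuning $\alpha$ does not answer it. On some graphs with $m$ edges and only short paths, every lookahead is slower than the best algorithm by a factor $\Omega(m)$ (Section 3.3).

Our key insight is that a lazy planner does not need the lazy *shortest* path. Any path whose estimated cost is below the optimal cost $w^*$ is equally useful, because every correct algorithm must refute it. Such paths can be produced by cheap approximate search, provided that the error stays below the gap between the current lower bound and $w^*$. This gap is unknown. We show that a simple rule for the error tolerance overshoots it only $O(L)$ times, and that each overshoot can be kept short.

We make the following contributions. Throughout, weights are $L$-bit integers and $\ell$ bounds the number of edges on lazy shortest paths. The upper bounds assume either that the optimal cost is not tied or that the competitor reports all shortest paths. Section 4 gives the precise definitions.

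1. We present EHS (Section 5). On multigraphs explored through adjacency lists, its total time is $O(\ell(C+LX))$ against any correct algorithm with evaluation time $C$ and $X$ list reads (Theorem 1). It needs no lookahead parameter and does not know $\ell$, $C$ or $X$.

2. For explicitly given graphs, we obtain evaluation time $O(\ell C)$ with only $m^{1+o(1)}L\log(C+2)$ additional work, however large $\ell$ is (Theorem 2). The direct way to get this evaluation bound runs a shortest-path search for each refuted path, which can take quadratic time.

3. We prove that the factor $\ell$ is unavoidable in both settings, even for randomized algorithms with unlimited computation (Theorem 3).

The same method also speeds up replanning for an arbitrary edge selector (Corollary 1). The paper is theoretical and reports no experiments.

## 2 Related Work

Lazy evaluation of roadmaps goes back to Bohlin and Kavraki (2000). Haghtalab et al. (2018) showed that on each instance *some* edge selector makes LazySP optimal in evaluations, and analyzed LazySP in a probabilistic model. Generalized Lazy Search (Mandalika et al. 2019) replaces the lookahead of LRA\* by events. Its analysis compares rewiring with that of LazySP, and bounds the expected time under edge priors in terms of the number of infeasible shorter paths. These works do not compare total time with that of an arbitrary algorithm.

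Our benchmark is instance optimality (Fagin, Lotem and Naor 2003). For ordinary edge weights, it has been studied for A\* (Dechter and Pearl 1985), for bidirectional heuristic search (Eckerle et al. 2017), and for bidirectional Dijkstra (Haeupler et al. 2025; Bertram et al. 2026; Požar 2026). We use the standard argument of this literature, in which a shortcut is hidden between two unfinished adjacency lists.

If computation is free, a ratio of $O(\ell)$ follows from known ideas. One finds a small witness set that every algorithm must query (Bruce et al. 2005) and pays equally for its members. This is the pricing method of Bar-Yehuda and Even (1981), also used for priced information (Charikar et al. 2002; Cicalese and Laber 2011). Our problem is to find the witness sets quickly enough. No subquadratic method is known to us for maintaining an exact weighted shortest path under deletions, and Saha et al. (2024) reduce minimum-weight 4-clique to that task.

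Approximate distances are much easier to maintain. Our first implementation uses distance labels (Even and Shiloach 1981; Korf 1990; Ahuja and Orlin 1991) with rounded weights, as in Mądry (2010). Our second adapts the dual interior-point method of van den Brand et al. (2024) and uses their data structure; see also Cui et al. (2026). Reweighting by potentials to pass from approximate to exact distances comes from scaling algorithms (Gabow 1985).

The closest relative of our control rule is Iterative Budgeted Exponential Search (Helmert et al. 2019), which limits re-expansions by combining a growing budget with a search over cost bounds. In EHS the cost bound also sets the precision of the search. In addition, evaluations persist between phases, which keeps the factor $L$ away from the term $C$.

## 3 Algorithmic Background

### 3.1 Lazy search

A lazy planner weights each edge by its true weight if it has been evaluated, and by a lower bound otherwise. LazySP repeatedly computes a shortest path under these weights and lets an *edge selector* evaluate some of its edges. It stops when that path is fully evaluated. LRA\* searches only $\alpha$ unevaluated edges ahead, and always evaluates the first unevaluated edge of the chosen path.

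### 3.2 Reduced weights

Let $\bar w$ be nonnegative weights, and let $\lambda$ be the distance from the source $s$ to the target $t$. Set $\pi(v)=\min\{\mathrm{dist}(v,t),\lambda\}$. The *reduced weight* of $e=(u,v)$ is
$$r(e)=\bar w(e)+\pi(v)-\pi(u)\ge 0,$$
and every $s$–$t$ path $P$ satisfies
$$\bar w(P)=\lambda+r(P). \tag{1}$$
Thus a constant-factor approximation of $r(P)$ has error proportional to the excess of $P$ over $\lambda$, which can be far smaller than its cost.

### 3.3 Motivation

Consider edges $(s,a_i)$ and $(a_i,z)$ for $1\le i\le N$, and an edge $(z,t)$, all with estimate 1. Add a collision-free edge $(s,t)$ of weight 5. Suppose that $(z,t)$ and all edges $(s,a_i)$ are in collision, and that evaluations take unit time.

An algorithm that inspects the edges entering $t$ finishes in constant time. LRA\* makes at least $N$ evaluations for every $\alpha$. So does any algorithm that evaluates an edge only after verifying a path to its tail. LazySP, with any selector, must read all edges leaving $s$ or all edges entering $z$ before it can identify its first shortest path. A competitive planner must therefore be willing to work on every part of a path, including parts not yet discovered. By Theorem 1, EHS solves this instance in time $O(\log N)$.

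## 4 Problem Formulation

An instance is a finite directed graph $G$, possibly with parallel edges, with $n$ vertices, $m$ edges and distinct vertices $s,t$. Each edge $e$ has:

- an integer estimate $\hat w(e)\ge0$;
- a hidden weight $w(e)\ge\hat w(e)$, which is an integer or $\infty$;
- a positive integer evaluation time $c(e)$, which must be spent to learn $w(e)$.

Estimates need not be tight. We assume that the true distance $w^*$ from $s$ to $t$ is finite. Our planner is given a word length $L$ such that $n$, $w^*$ and all finite weights and estimates are below $2^L$. For polynomially bounded weights, one can take $L=O(\log n)$.

**Access to the graph.** In the *explicit model*, $G$, $\hat w$ and $c$ are given, and we assume there are no isolated vertices. In the *implicit model*, only $s$ and $t$ are given. Each vertex has a linked list of outgoing edges and one of incoming edges. A *read* takes unit time and returns the next entry of one list. The entry is either an end marker or an edge, with its endpoints, estimate and evaluation time. An edge can be evaluated once it has been read. A *query* is a read or an evaluation.

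**The competitor.** An algorithm ALG is *correct* if on every instance it outputs $w^*$ with probability at least $2/3$. On the instance at hand, let $X$ be its expected number of reads and $C$ its expected evaluation time. We charge ALG for nothing else. It may read the lists of any vertex and may be designed for this very instance. Our own planner also pays one unit for each *graph operation*, meaning an arithmetic, memory or priority-queue operation.

**The optimistic graph.** A *state* is what is known after a sequence of queries that reads only lists of already known vertices. Its *optimistic graph* $H$ contains the known vertices and edges. An edge has weight $\bar w(e)=w(e)$ if it has been evaluated, and $\bar w(e)=\hat w(e)$ otherwise. In the implicit model, $H$ also contains a vertex $\star$, which stands for everything unread, and the following *virtual* edges of weight zero:

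- $(v,\star)$ for each known $v$ whose outgoing list has not yet returned its end marker;
- $(\star,v)$ for each known $v$ whose incoming list has not yet returned its end marker.

The *pending query* of an unevaluated real edge is its evaluation. That of a virtual edge is the next read of its list. A *candidate* is a simple $s$–$t$ path of finite cost in $H$. It is *verified* if it has no pending query.

The *hop bound* $\ell$ of the instance is the least integer such that, in every state, some shortest candidate has at most $\ell$ edges. Always $\ell\le n$. If every simple path of estimated cost at most $w^*$ that starts at $s$ or ends at $t$ has at most $k$ edges, then $\ell\le 2k+2$.

**Ties.** An instance is *tie-free* if it has a unique shortest path $P^*$, and $P^*$ is the only shortest candidate in every state with $\mathrm{dist}_H(s,t)=w^*$. We use the following condition.

> **(T)** Either the instance is tie-free, or ALG is required to output the set of all simple shortest paths along with $w^*$.

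Some such condition is necessary. Given $N$ parallel edges with equal estimates, of which one is collision-free at its estimated cost, a tailored algorithm needs one evaluation. No single algorithm can match this for every choice of that edge. Mandalika, Salzman and Srinivasa (2018) also exclude ties in their optimality analysis.

## 5 Elastic-Horizon Search (EHS)

### 5.1 Algorithmic details

Every query has a *price*. In the implicit model, evaluating $e$ has price $c(e)$ and a read has price $L$. In the explicit model, evaluating $e$ has price $Lc(e)$. Each query accumulates *credit*, starting from zero, and is made when its credit reaches its price. Successive reads of a list are different queries.

EHS runs in *phases*, each consisting of *ticks* counted by a clock $\tau$. A phase has three parameters:

- the distance $\lambda=\mathrm{dist}_H(s,t)$ at its start;
- a *horizon* $\theta$, measured in cost above $\lambda$;
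- a *lookahead* $\alpha$, measured in edges.

Credit is distributed by a subroutine that we call a *router*. At each tick, it either returns rates $x_e\in[0,1]$ for the edges of the current $H$ or declares *exhaustion*. It must satisfy three conditions.

- **(R1)** There is a distribution over candidates of cost less than $\lambda+\theta$ that uses each edge $e$ with probability at most $x_e$.
- **(R2)** $\sum_e x_e\le60\alpha$.
- **(R3)** Exhaustion is declared only if every candidate with at most $\alpha$ edges costs more than $\lambda+\theta/20$.

The gap between $\theta$ and $\theta/20$ is what allows a fast implementation. We have not optimized the constants.

### 5.2 Algorithm Description

**Algorithm 1: EHS**, with $\Lambda=240L$.

```
 1  θ ← 1;  α ← 1;  τ ← Λ;  λ ← dist_H(s,t)
 2  while H has no verified candidate of cost λ do          ▷ one phase
 3      start a router with parameters (λ, θ, α)
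 4      budget ← ⌈τ/Λ⌉
 5      repeat budget times
 6          call the router; if it declares exhaustion then break
 7          τ ← τ + 1                                       ▷ one tick
 8          add x_e to the credit of the pending query of each edge e
 9          make all fully paid queries and update H
10      λ' ← dist_H(s,t)
11      if exhaustion was not declared then θ ← max(1, θ/2) ▷ timeout
12      else if λ' > λ + θ/20 then θ ← 2θ                   ▷ advance
13      else α ← 2α                                         ▷ deepening
14      λ ← λ'
15  return a verified candidate of cost λ
```

Exact searches occur only between phases. Line 10 runs Dijkstra's algorithm on $H$, and line 2 runs it on the evaluated edges. Credits and query results are kept from one phase to the next.

A phase ends in one of three ways. After an *advance*, the lower bound has risen substantially and the horizon is stretched. After a *timeout*, the horizon may have reached beyond $w^*$, so it is shortened. A *deepening* shows that the lookahead was too small.

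### 5.3 Implementation Details—Routers

Appendix A describes two routers.

WALK is elementary and works in both models. It rounds the reduced weights to multiples of about $\theta/\alpha$ and keeps integer distance labels, each of which changes $O(\alpha)$ times in a phase. Its rates are the indicator of a single candidate.

FLOW works in the explicit model. It obtains its rates from a barrier function and never lists a path.

### 5.4 Discussion—Why inexact candidates suffice

While $\lambda+\theta\le w^*$, every tick pays toward paths that any correct algorithm must refute. EHS cannot tell whether this inequality holds. However, an advance with too large a horizon removes a constant fraction of the gap $w^*-\lambda$, and a timeout halves the horizon. Only $O(L)$ phases can therefore overshoot. Each phase lasts about a $1/\Lambda$ fraction of the clock, so these phases together account for at most half of it.

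## 6 Correctness, Optimality and Complexity

In this section we state the guarantees of EHS. Proofs are deferred to Appendix B, except that the routers are analyzed in Appendix A.

Write $\Delta=w^*-\lambda$. A phase is *safe* if $\theta\le\max\{1,\Delta\}$ at its start. Let $\Pi$ be the expected total price of the queries of ALG. Thus $\Pi=C+LX$ in the implicit model and $\Pi=LC$ in the explicit model.

### 6.1 Correctness

**Lemma 1.** *Queries never decrease $\mathrm{dist}_H(s,t)$, and this distance never exceeds $w^*$. Hence any path returned by EHS is a shortest path.*

**Lemma 2.** *Consider any finite initial sequence of phases. Let $\tau_i$ be the clock at the end of phase $i$, and let $\tau$ be its last value.*

1. *Always $\alpha<2\ell$, and there are at most $L$ deepenings.*
2. *At most $58L$ phases are unsafe.*
3. *There are $O(L+\Lambda\log(\tau/\Lambda))$ phases, and $\sum_i\tau_i=O(\Lambda\tau)$.*

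### 6.2 Optimality

**Lemma 3.** *Let $P$ be a candidate in some state. A correct algorithm ALG makes at least one of the pending queries of $P$ with probability at least $1/3$ in each of the following cases:*

- *(a) $\bar w(P)<w^*$;*
- *(b) condition (T) holds and $P$ is an unverified shortest candidate of cost $w^*$.*

**Lemma 4.** *EHS terminates on every instance. Under (T), its final clock is $O(\Pi)$.*

### 6.3 Complexity

**Lemma 5.** *WALK satisfies (R1)–(R3). In a phase of $N$ ticks, during which at most $K$ vertices and edges appear in $H$, it uses $O(\alpha(K+N))$ graph operations.*

**Lemma 6.** *In the explicit model, FLOW satisfies (R1)–(R3), and a phase can be executed with $m^{1+o(1)}$ graph operations, however many ticks it contains.*

These lemmas give our main results.

**Theorem 1.** *In the implicit model, EHS with WALK is deterministic and returns a shortest path. For every instance and every correct ALG satisfying (T), its total planning time, including reads, evaluations and graph operations, is*
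$$O\big(\ell\,(C+LX)\big).$$
*Without (T), the same bound holds for the time until $\lambda$ reaches $w^*$.*

If priority-queue operations are charged $O(\log n)$, the factor $\ell$ becomes $\ell+\log n$.

**Theorem 2.** *In the explicit model, EHS with FLOW is deterministic and returns a shortest path. For every instance and every correct ALG satisfying (T), it spends time $O(\ell C)$ on evaluations and uses $m^{1+o(1)}L\log(C+2)$ graph operations.*

**Theorem 3.** *Fix either model, integers $k\ge2$ and $R,c\ge1$, and any correct algorithm, possibly randomized. There is a tie-free instance with $Rk+1$ edges, $k\le\ell\le2k$ and evaluation time $c$ per edge, on which the algorithm has expected evaluation time at least $cRk/18$. On the same instance, some correct deterministic algorithm uses evaluation time $c(R+1)$ and $O(Rk)$ reads and graph operations.*

Taking $c\ge k$ shows that, under (T), the best competitive ratio for total planning time in the implicit model lies between $\Omega(\ell)$ and $O(\ell L)$. Letting $c$ grow shows that the term $\ell C$ in Theorems 1 and 2 is optimal up to a constant factor.

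The control rule is also useful without pricing, for instance with a learned edge selector.

**Corollary 1.** *In the explicit model, let $0<\varepsilon\le1$ and $m\ge2$. Run EHS with WALK and $\Lambda=\lceil240L/\varepsilon\rceil$. Replace lines 8–9 by any selector that evaluates at least one unevaluated edge of the returned candidate, if there is one. Then a shortest path is found with $O(\varepsilon^{-1}\ell mL\log m)$ graph operations outside the selector. If the selector is called $N$ times, all but $\varepsilon N+120L$ calls receive a candidate that costs less than $w^*$ or is currently shortest.*

## 7 Future Work

**Removing the word length.** The upper and lower bounds on the ratio differ by the factor $L$. A version of Theorem 1 for arbitrary real weights would need a measure of progress other than $w^*-\lambda$.

**Cheaper exploration.** Theorem 3 forces the factor $\ell$ on evaluations, but not on reads. FLOW removes it from the graph operations in the explicit model. We do not know how to do this in the implicit model.

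**Using geometry.** Our competitor must be correct on all weighted multigraphs, so it cannot infer the status of one edge from another. It would be interesting to compete with algorithms that may rely on assumptions about the obstacles.

## Appendix A: Algorithm Description

Both routers compute the potential $\pi$ of Section 3.2 at the start of the phase and keep it fixed. Reduced weights always refer to the current $\bar w$, so (1) holds throughout the phase.

### A.1 The router WALK (proof of Lemma 5)

Put $\delta=\theta/(3\alpha)$ and define rounded lengths
$$a(e)=\Big\lfloor \frac{r(e)}{\delta}\Big\rfloor+\begin{cases}1&\text{if $e$ is virtual,}\\2&\text{if $e$ is real.}\end{cases}$$
Deleted edges and edges of infinite weight have $a(e)=\infty$. We keep integer labels $d(v)$, initially zero, with the invariant
$$d(t)=0,\qquad d(u)\le a(e)+d(v)\quad\text{for all } e=(u,v).\tag{2}$$
An edge is *tight* if equality holds.

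When called, WALK starts with a stack containing $s$. It repeats the following steps, where $u$ is the top vertex.

1. If $d(s)>3\alpha$, declare exhaustion.
2. Otherwise, if $u=t$, return the indicator of the path on the stack.
3. Otherwise, if $u$ has a tight outgoing edge, follow it and push its head.
4. Otherwise, increase $d(u)$ by one, and pop $u$ unless $u=s$.

**The invariant.** Step 4 preserves (2) because lengths and labels are integers. Evaluations and end markers only increase lengths.

Suppose that a read discovers an edge $e=(u,v)$. If an endpoint is new, first add it with its two virtual edges, and give it the potential and label of $\star$. This preserves $r\ge0$ and (2). Since $e$ was unknown, neither the outgoing list of $u$ nor the incoming list of $v$ has ended. So $(u,\star)$ and $(\star,v)$ belong to $H$, and
$$r(e)=\hat w(e)+r(u,\star)+r(\star,v).$$
It follows that $r(e)\ge0$ and $a(e)\ge a(u,\star)+a(\star,v)\ge d(u)-d(v)$. Inserting $e$ therefore preserves (2).

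**The three conditions.** Labels strictly decrease along the stack, so a returned path $P$ is simple. It has $a(P)=d(s)\le3\alpha$. Hence it has at most $3\alpha$ edges, and $r(P)<\delta a(P)\le\theta$. This gives (R1) and (R2).

At exhaustion, (2) gives $a(P)>3\alpha$ for every candidate $P$. If $P$ has at most $\alpha$ edges, then $r(P)\ge\delta(a(P)-2\alpha)>\theta/3$. This gives (R3).

**Running time.** Only labels of value at most $3\alpha$ are increased, so each vertex is relabeled $O(\alpha)$ times. An edge leaving $u$ that is not tight stays so until $u$ is relabeled. We therefore scan the outgoing edges of $u$ with a pointer that is reset only on relabeling, and append new edges at the end. Scanning and relabeling cost $O(\alpha K)$.

Each push is either undone by a relabeling or is among the at most $3\alpha$ pushes remaining at the end of a call. The total is $O(\alpha(K+N))$, which also covers the credit updates. ∎

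### A.2 The router FLOW (proof of Lemma 6)

We use the deterministic dynamic min-ratio cut structure of van den Brand et al. (2024, Section 5 of the arXiv version).

**Cited result.** *Consider a graph with $M$ edges, capacities $\kappa_e\in[M^{-O(1)},M^{O(1)}]$, vertex gradients $g(v)$ summing to zero, and vertex potentials $y(v)$. Let $\kappa(\partial Z)$ be the capacity of the edges crossing a cut $Z$ in either direction, and let $\rho=\min_Z g(Z)/\kappa(\partial Z)\le0$. There are a factor $A=M^{o(1)}$, $A\ge1$, and a deterministic structure with a threshold parameter $\xi$ and the following properties.*

- *It supports edge insertions and deletions, transfers of gradient between two vertices, and queries of potential differences.*
- *It maintains an implicit cut $Z$, the value $g(Z)$, and a number $b\ge\kappa(\partial Z)$, with $g(Z)/b\le\rho/A$.*
- *A* shift *adds a given $\eta\in(0,1/b]$ to $y$ on $Z$. It then reports a set containing every edge $e$ whose potential difference has changed by at least $\xi/\kappa_e$ since $e$ was inserted or last reported.*
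- *Initialization takes time $M^{1+o(1)}$. The amortized time and number of reported edges per operation are $M^{o(1)}/\xi$.*

(The original normalizes capacities to be at least one, which is achieved by rescaling.)

**Setup.** Put $\delta=\theta/(20\alpha)$ and
$$a(e)=1+\min\{r(e)/\delta,\,20\alpha\}.$$
For each $v\ne t$, add auxiliary edges $(v,t)$ and $(t,v)$ of length $20\alpha+1$. There are now $M=O(m)$ edges. A simple $s$–$t$ path with $a(P)\le20\alpha$ uses no auxiliary or capped edge, so it is a candidate with $r(P)<\theta$.

Start with $y=0$, and write $Y=y(s)-y(t)$. The *slack* of $e=(u,v)$ is $\sigma_e=a(e)+y(v)-y(u)$. We will keep all slacks positive. The auxiliary edges then force $|y(v)-y(t)|<20\alpha+1$, so every slack is below $S=63\alpha$. Define
$$\varphi(\sigma)=\frac1\sigma+\ln\frac S\sigma,\qquad \psi(\sigma)=-\varphi'(\sigma)=\frac1{\sigma^2}+\frac1\sigma,$$
$$\nu=\frac{M(1+\ln S)}{\alpha},\qquad \Phi=\sum_e\varphi(\sigma_e)-\nu Y.$$
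Initially $\Phi\le\nu\alpha$, and we show below that $\Phi$ never increases. Hence, as long as $Y\le2\alpha$,
$$\Phi\ge-2\nu\alpha\qquad\text{and}\qquad\sum_e1/\sigma_e\le3\nu\alpha.\tag{3}$$

For each edge we store a recent slack $\tilde\sigma_e$ and set $\kappa_e=\psi(\tilde\sigma_e)$. The gradient is
$$g(v)=\kappa(\mathrm{out}\,v)-\kappa(\mathrm{in}\,v)-\nu\,[v=s]+\nu\,[v=t].$$
To *refresh* an edge, we set $\tilde\sigma_e=\sigma_e$, reinsert it with its new capacity, and update $g$. By (3) and $\alpha<2n$, the capacities lie in the required range.

**The procedure.** Let $\xi=1/(20A)$. When called, FLOW refreshes the edges just evaluated and repeats the following steps.

1. If $Y>2\alpha$, declare exhaustion.
2. Otherwise, refresh any edges reported by the last shift that have not yet been refreshed.
3. If $g(Z)/b\le-1/(2A)$, shift by $\eta=\xi/b$.
4. Otherwise, return the rates $x_e=\min\{1,3\kappa_e/\nu\}$ on the real edges.

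Since $\kappa_e\tilde\sigma_e\ge1$, after step 2 every edge satisfies $|\sigma_e-\tilde\sigma_e|\le\xi/\kappa_e\le\xi\tilde\sigma_e$.

**Shifts decrease $\Phi$.** A shift changes only the slacks of crossing edges, each by $\eta\le\xi/\kappa_e\le\xi\tilde\sigma_e$. Throughout the shift, $\sigma_e$ therefore lies in $(1\pm2\xi)\tilde\sigma_e$ and stays positive. As $\xi\le1/20$, we have $|\psi(\sigma_e)-\kappa_e|\le5\xi\kappa_e$. The derivative of $\Phi$ along the shift is thus at most $g(Z)+5\xi b$. So $\Phi$ changes by at most
$$\eta\,(g(Z)+5\xi b)\le-\frac{\xi}{2A}+5\xi^2=-5\xi^2.$$
An evaluation can only increase a slack, so it does not increase $\Phi$. By (3), a phase has at most $1+3\nu\alpha/(5\xi^2)=m^{1+o(1)}$ shifts.

**Condition (R3).** At exhaustion, positivity of the slacks gives $a(P)>Y>2\alpha$ for every candidate. If $P$ has at most $\alpha$ edges, then $r(P)\ge\delta(a(P)-\alpha)>\theta/20$.

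**Conditions (R1) and (R2).** In step 4 we have $\rho>-1/2$. Equivalently, every cut $Z$ satisfies
$$\nu\big([s\in Z]-[t\in Z]\big)<\tfrac32\kappa(\mathrm{out}\,Z)-\tfrac12\kappa(\mathrm{in}\,Z).$$
By Hoffman's circulation theorem, there is an $s$–$t$ flow $f$ of value $\nu$ with $\kappa_e/2\le f_e\le3\kappa_e/2$. In particular, $f_e\le2\psi(\sigma_e)$. Using (3) and $M\le\nu\alpha$,
$$\sum_e f_ea(e)=\nu Y+\sum_ef_e\sigma_e\le2\nu\alpha+2\sum_e\Big(\frac1{\sigma_e}+1\Big)\le10\nu\alpha.$$

Decompose $f$ into cycles and simple $s$–$t$ paths. By Markov's inequality, the paths with $a(P)\le20\alpha$ carry flow at least $\nu/2$. Normalize their flow to a distribution. It uses $e$ with probability at most $\min\{1,2f_e/\nu\}\le x_e$, which proves (R1). Since $a(e)\ge1$, we also get $\sum_ex_e\le6\sum_ef_e/\nu\le60\alpha$, which is (R2). The flow $f$ is used only in the analysis.

**Running time.** A phase has at most $m$ evaluations and $m^{1+o(1)}$ shifts, and hence $m^{1+o(1)}$ refreshes. A rate changes only when its edge is refreshed. Once FLOW has returned rates, they stay valid until the next evaluation.

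We therefore update credits lazily. A priority queue stores, for each unevaluated edge, the tick at which it will be fully paid at its current rate. The clock jumps to the earliest such tick or to the end of the budget. The phase takes $m^{1+o(1)}$ graph operations in total. ∎

## Appendix B: Algorithmic Properties—Proofs for Section 6

### Proof of Lemma 1

An evaluation can only raise a weight, and an end marker deletes a virtual edge. A new vertex can first be attached to $\star$ alone, which changes no distance between old vertices. A new real edge $(u,v)$ then runs alongside the zero-cost route $u,\star,v$, so it decreases no distance.

From any state, continue querying until all lists of known vertices have ended and all known edges are evaluated. The resulting graph contains a true shortest path with its true weights. Its $s$–$t$ distance is at most $w^*$, and so is that of the original state. A verified candidate of cost $\lambda\le w^*$ is therefore optimal. ∎

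### Proof of Lemma 2

**Part 1.** At a deepening, $\lambda'\le\lambda+\theta/20$. By (R3), every shortest candidate then has more than $\alpha$ edges. Thus $\alpha<\ell$ before the doubling, and $\alpha<2\ell<2^{L+1}$ always.

**Part 2.** Let $D=\max\{1,\Delta\}$. By Lemma 1, $D$ never increases, and $D<2^L$. Call an advance *large* if $2\theta>D$ at its start. Every unsafe advance is large.

An advance reduces the nonnegative integer $\Delta$ by more than $\theta/20$. A large advance therefore starts with $\Delta\ge1$ and multiplies $\Delta$ by less than $39/40$. Since $40\ln2<28$, there are at most $28L$ large advances.

To count unsafe timeouts, consider
$$\Psi=\max\{0,\ \log_2\theta-\lfloor\log_2D\rfloor\}.$$
Initially $\Psi=0$. Because $\theta$ is a power of two, a phase is unsafe exactly when it starts with $\Psi\ge1$. At the end of a phase, update $\theta$ first and $D$ second.

- Doubling $\theta$ raises $\Psi$ only in a large advance, and then by one.
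- All updates of $D$ together raise $\Psi$ by at most $L$.
- Halving $\theta$ in an unsafe timeout lowers $\Psi$ by one.

Hence there are at most $29L$ unsafe timeouts. Adding the unsafe advances and the deepenings gives at most $58L$ unsafe phases.

**Part 3.** A timeout multiplies the clock by at least $1+1/\Lambda$. So there are $O(\Lambda\log(\tau/\Lambda))$ timeouts, and their final clock values sum to at most $(\Lambda+1)\tau$.

Match an advance from $\theta$ to $2\theta$ with the first later timeout from $2\theta$ to $\theta$. Such a timeout occurs between any two advances from the same $\theta$. The matching is therefore injective and leaves at most one advance unmatched for each value of $\theta$. An advance requires $\theta<20\cdot2^L$, so at most $L+5$ advances are unmatched.

A matched advance ends with a clock no larger than its partner's. The unmatched advances and the deepenings number at most $2L+5$, and each has $\tau_i\le\tau$. Both claims follow. ∎

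### Proof of Lemma 3

Let $I$ be the given instance. Suppose that another instance has a different correct output, and that ALG, with the same random bits, behaves identically on both until it makes a pending query of $P$. On $I$ it gives the output correct for $I$ with probability at least $2/3$. On the other instance it gives that output with probability at most $1/3$. So on $I$ it makes a pending query with probability at least $1/3$. It suffices to construct such an instance.

Obtain $I'$ from $I$ by setting $w(e)=\hat w(e)$ on the unevaluated real edges of $P$. If $P$ contains $u,\star,v$, also add a new edge $(u,v)$ with estimate and weight zero. Insert it at the first unread position of the outgoing list of $u$ and of the incoming list of $v$. Lists are read sequentially, so ALG cannot distinguish $I'$ from $I$ without a pending query of $P$. In $I'$, the candidate $P$ becomes a real path $P'$ of true cost $\bar w(P)$.

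**Case (a).** The optimal cost of $I'$ is less than $w^*$, so $I'$ is the required instance.

**Case (b), tie-free instance.** Here $P=P^*$, and $P$ has an unevaluated edge $e$. Raise $w(e)$ by one. Since $P^*$ is the unique shortest path and weights are integers, the optimal cost becomes $w^*+1$. Only evaluating $e$ reveals the change.

**Case (b), all shortest paths reported.** If $I$ and $I'$ have different correct outputs, we are done. Otherwise $P'$, which costs $w^*$, is a shortest path of both. It therefore does not use the new edge, so $P=P'$ is a shortest path of $I$ with an unevaluated edge $e$. Raising $w(e)$ by one either changes the optimal cost or removes $P$ from the output. ∎

### Proof of Lemma 4

Assume (T), and consider a nonempty finite initial sequence of phases with final clock $\tau$. Call a phase *exceptional* if it is unsafe or is the last of the sequence. By Lemma 2, at most $60L$ phases are exceptional. Each has at most $\lceil\tau/\Lambda\rceil\le2\tau/\Lambda$ ticks, so together they have at most $\tau/2$ ticks.

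Consider a tick in any other phase, and a candidate $P$ in the support of the distribution in (R1).

- If $\Delta\ge1$, then $\bar w(P)<\lambda+\theta\le w^*$, and Lemma 3(a) applies.
- If $\Delta=0$, then $\theta=1$, so $P$ is a shortest candidate of cost $w^*$. It is not verified, since otherwise EHS would stop after this phase. Lemma 3(b) applies.

Let $p_q$ be the probability that ALG makes query $q$, and let $q(e)$ be the pending query of $e$. Averaging Lemma 3 over $P$ and using (R1) gives
$$\sum_e x_e\,p_{q(e)}\ge\tfrac13,$$
where the sum is over edges with a pending query.

A query receives at most one unit per tick, so its total credit is at most twice its price. Summing over the $N$ ticks of non-exceptional phases gives
$$N/3\le\sum_q2\,\mathrm{price}(q)\,p_q\le2\Pi.$$
Hence $\tau\le\Lambda+6\Pi+\tau/2$, that is, $\tau\le480L+12\Pi$.

In the initial state, a shortest candidate is unverified, and in either model all its pending queries have price at least $L$. Lemma 3 gives $\Pi\ge L/3$. Therefore $\tau=O(\Pi)$.

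This bound does not depend on the sequence chosen, so Lemma 2(3) implies termination. On every instance, (T) holds for the algorithm that makes all queries and lists all shortest paths. Hence EHS always terminates. ∎

### Proof of Theorem 1

Correctness follows from Lemmas 1 and 4. Under (T), the final clock is $\tau=O(C+LX)$.

The time spent on queries is at most the total credit. By (R2) and Lemma 2(1), this is $O(\ell\tau)$.

A candidate has at most two virtual edges, and a read needs $L$ units of credit. So at most $2\tau_i/L$ reads have been made by the end of phase $i$. Each read adds $O(1)$ vertices and edges. Since $\tau_i\ge L$, the number of vertices and edges that have appeared in $H$ by then is $K_i=O(\tau_i/L)$. By Lemma 2(3),
$$\sum_iK_i=O(\Lambda\tau/L)=O(\tau).$$
The exact searches of phase $i$ use $O(K_i)$ graph operations. By Lemma 5, the routers use $O(\ell(\sum_iK_i+\tau))=O(\ell\tau)$ in total. This proves the bound.

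Without (T), apply the same argument to the phases that start with $\Delta\ge1$. For these phases, the proof of Lemma 4 uses only Lemma 3(a). ∎

### Proof of Theorem 2

Correctness again follows from Lemmas 1 and 4, and now $\tau=O(LC)$. The total credit is $O(\ell\tau)$. Evaluating $e$ requires credit $Lc(e)$, so the evaluation time is $O(\ell\tau/L)=O(\ell C)$.

By Lemma 2(3), there are $O(L\log(C+2))$ phases. By Lemma 6, each uses $m^{1+o(1)}$ graph operations. ∎

### Proof of Theorem 3

Join $s$ to $t$ by $R$ internally disjoint routes of $k$ edges each, with all estimates equal to 1. Add a direct edge with estimate and weight $2k+1$. On each route, independently, one uniformly random edge has weight $\infty$ and the others have weight 1. Then $w^*=2k+1$.

Every candidate other than the direct edge has at most $2k$ edges and costs less than $w^*$. So the instance is tie-free and $\ell\le2k$. When all edges are known and none has been evaluated, the shortest candidates are the routes, so $\ell\ge k$.

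Fix one route, with edges $e_1,\dots,e_k$, and fix the blocked edges on the other routes. Let $I_j$ be the instance in which $e_j$ is blocked, and let $I_0$ be the instance in which this route is free. With the same random bits, the runs on $I_0$ and $I_j$ agree until $e_j$ is evaluated. Their correct outputs differ, so the run on $I_0$ evaluates $e_j$ with probability at least $1/3$. If $J$ is the number of edges of this route evaluated on $I_0$, then $\mathbb E[J]\ge k/3$.

If $e_j$ is the $i$-th of these edges, the run on $I_j$ evaluates at least $i$ edges of the route. Averaged over $j$, the expected number of evaluations on the route is therefore at least
$$\frac1k\,\mathbb E\Big[\frac{J(J+1)}2\Big]\ge\frac{\mathbb E[J]^2}{2k}\ge\frac k{18}.$$
Summing over routes, some choice of blocked edges forces expected evaluation time at least $cRk/18$.

Now hard-wire that instance into a competitor. It reads the graph and evaluates the $R$ predicted blocked edges and the direct edge. If all predictions are confirmed, it returns the direct edge. Otherwise it evaluates everything and runs Dijkstra's algorithm. It is always correct and has the stated cost on this instance. ∎

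### Proof of Corollary 1

Lemmas 1, 2 and 5 do not depend on which evaluations a tick makes, and they hold for every $\Lambda\ge L$. Consider an initial sequence of phases with $N$ ticks, so that $\tau=\Lambda+N$. Its exceptional phases contain at most
$$60L\,(2+N/\Lambda)\le120L+\varepsilon N/4$$
ticks.

As in the proof of Lemma 4, every other tick returns an unverified candidate that costs less than $w^*$ or is currently shortest. Each such tick evaluates a new edge, so $N=O(m+L)$. By Lemma 2(3), the run ends after $O(\varepsilon^{-1}L\log m)$ phases. Lemma 5 then gives the bound on graph operations. ∎
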